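\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Bandits Beyond Complete Learning:\\ A Phase Transition at the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two-type bandit problem of Kalvit and Zeevi, in which an arm acquired at time $t$ is optimal with a vanishing probability $\alpha(t)$. When $\sum_t\alpha(t)<\infty$, every policy has linear regret, because the reservoir may never offer an optimal arm. We ask how well one can do against the best arm that it \emph{does} offer. For every non-increasing summable $\alpha$, we determine this excess regret up to constant factors and an additive logarithm. When $\alpha(t)=ct^{-\gamma}$ and the horizon is $n$, there is a phase transition at the golden ratio $\varphi$: the optimal order is $n^{2-\gamma}$ for $1<\gamma<\varphi$, $n^{2-\varphi}\log n$ at $\gamma=\varphi$, and $n^{1/(\gamma+1)}$ for $\gamma>\varphi$. The golden ratio is also the threshold for adaptation. One policy that knows only $n$ is order-optimal for all $\gamma\le\varphi$, whereas no policy is order-optimal at two distinct values $\gamma\ge\varphi$. We identify all Pareto-optimal rates.
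\end{abstract}

\section{Introduction}

\textbf{Background.} In a bandit problem with an \emph{arm-reservoir} \cite{berry}, the decision maker may either replay an arm that she holds or query a new one. Kalvit and Zeevi \cite{kz22} introduced reservoirs that deteriorate. There are two arm-types, and the probability that a new arm is optimal decays either with time (an \emph{exogenous} reservoir) or with the number of past queries (an \emph{endogenous} reservoir). For decay of order $t^{-\gamma}$, they gave policies with poly-logarithmic regret when $\gamma<1$. They also showed, in both models, that regret is linear whenever the probabilities are summable, as they are when $\gamma>1$.

\textbf{Beyond complete learning.} The linear lower bound is not a statistical obstruction. It holds even for an oracle that recognizes each arm's type on sight, since with positive probability no optimal arm ever appears. It therefore leaves open whether anything can be learned. A platform whose applicant pool is drying up cannot be faulted for failing to hire an expert who never applied, but it can be faulted for overlooking one who did. This suggests the following question: \emph{in a summable reservoir, how much regret must a policy incur in excess of the oracle's?}

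\textbf{The cost of testing early.} In an exogenous reservoir, a round spent testing an old arm forfeits that round's offer. If the offer was the only optimal arm, the loss lasts until the horizon $n$. Testing the arm acquired at time $k$ at a later time $s$ thus costs roughly
\[
\underbrace{\alpha(k)\,s}_{\text{an optimal arm sits idle}}\;+\;\underbrace{n\,\alpha(s)}_{\text{an optimal arm is missed}}.
\]
For $\alpha(t)=ct^{-\gamma}$, the best time is $s\approx(nk^\gamma)^{1/(\gamma+1)}$, and its cost has order $n^{1/(\gamma+1)}k^{-\gamma^2/(\gamma+1)}$. These costs are summable over $k$ exactly when $\gamma^2>\gamma+1$, that is, when $\gamma$ exceeds the golden ratio $\varphi:=(1+\sqrt5)/2$. This calculation ignores that tests err and must be repeated, that they compete for rounds, and that a policy may choose them adaptively. Our analysis accounts for all three.

\textbf{Contributions.} We show that, up to constants and an additive logarithm, adaptive policies do no better than deterministic \emph{timetables} of tests. This gives a formula for the optimal excess regret in every summable exogenous reservoir (Theorem~\ref{thm:general}). For power laws, the golden ratio then plays three roles.
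\begin{enumerate}
\item The optimal exponent changes there from $2-\gamma$ to $1/(\gamma+1)$. We also determine the dependence on the gap between the types (Theorem~\ref{thm:golden}).
\item Adaptation to an unknown $\gamma$ costs only a constant factor on $(1,\varphi]$, and a polynomial factor beyond it. We find the Pareto frontier of exponents (Theorem~\ref{thm:adapt}).
\item Exogenous and endogenous reservoirs have the same order of excess regret exactly when $\gamma<\varphi$ (Theorem~\ref{thm:endo}).
\end{enumerate}
In the exogenous model, knowledge of the horizon is both necessary and sufficient for sub-linear excess regret (Theorem~\ref{thm:horizon}).

\subsection{Related literature}

\textbf{Bandits with infinitely many arms.} Logarithmic regret for static reservoirs is established in \cite{kz20,kz23,deheide}. The non-stationary models of \cite{kim,suk} let the rewards of acquired arms drift, and keep the reservoir fixed. In a discounted Bayesian setting, \cite{fp} gives an index policy when the search technology changes with past searches. Our model is that of \cite{kz22}, whose linear lower bound is the only earlier result we know of for summable reservoirs. In the exogenous case, both algorithms of that paper have linear excess regret as well (see \S\ref{sec:exo}).

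\textbf{Bandits with arriving arms.} Regret against the best arm to have arrived so far is the criterion in ballooning bandits \cite{ghalme} and in the recent work \cite{zheng}. In particular, \cite{ghalme} obtains sub-linear gap-independent bounds when the arrival time of the best arm has a polynomial tail. Our excess regret is the same criterion. In those models, however, an arm remains available whether or not it is played on arrival. Early tests then forfeit nothing, and the trade-off above does not arise.

\textbf{Limits of adaptation.} Pareto frontiers of regret exponents are known for unknown smoothness \cite{hadiji} and for an unknown number of best arms \cite{zhu}. We borrow that notion of optimality.

\subsection{Outline of the paper}

\S\ref{sec:formulation} defines the problem, \S\ref{sec:policies} describes the policies, and \S\ref{sec:results} states the results. \S\ref{sec:remarks} concludes. All proofs are in the technical appendix.

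\section{Problem formulation}
\label{sec:formulation}

\textbf{Primitives.} An arm is either \emph{optimal} or \emph{inferior}. Given the types, rewards are independent, with law $\nu_1$ for optimal arms and $\nu_2$ for inferior ones. Both laws live on $[0,1]$, and their means satisfy $\Delta:=\mu_1-\mu_2>0$. For the lower bounds we assume
\[
\mathrm{KL}(\nu_2\,\|\,\nu_1)\le L\Delta^2\quad\text{for some }L<\infty .
\]
For example, Bernoulli rewards with $\mu_1\in[1/4,3/4]$ satisfy this with $L=16/3$. The upper bounds do not need this assumption.

\textbf{Reservoir access.} Throughout, $\alpha:\{1,2,\dots\}\to(0,1)$ is non-increasing and summable. We write
\[
c:=\alpha(1),\qquad p:=\prod_{k\ge1}(1-\alpha(k))>0 .
\]
Arms are labeled $1,2,\dots$, and arm $k$ is optimal with probability $\alpha(k)$, independently of the others. Types are never observed. In each round $t=1,\dots,n$, the decision maker either \emph{replays} an arm acquired earlier or \emph{queries} a new arm and plays it. The two reservoirs of \cite{kz22} differ in which arm a query returns.

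\begin{model}[Exogenous reservoir]\label{model:exo}
A query in round $t$ returns arm $t$.
\end{model}

\begin{model}[Endogenous reservoir]\label{model:endo}
The $k$th query returns arm $k$.
\end{model}

\textbf{Admissible controls.} A policy $\pi$ chooses each action from past observations and an independent random seed. It is \emph{horizon-free} if it does not depend on $n$, and \emph{agnostic} if it does not depend on $\alpha$. Its expected regret $\E R_n^\pi$ is $\Delta$ times the expected number of plays of inferior arms.

\textbf{Excess regret.} Let $Y\le\infty$ be the smallest label of an optimal arm. In either model, no policy can play an optimal arm before round $Y$. The oracle of \cite{kz22}, which observes types, plays one in every round from $Y$ on. The \emph{excess regret} of $\pi$ is
\begin{equation}\label{eq:excess}
\Ex_n^\pi:=\E R_n^\pi-\Delta\,\E\min(Y-1,n)=\Delta\sum_{t=1}^n\PP(Y\le t,\ \pi\text{ plays an inferior arm in round }t).
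\end{equation}
In Model~\ref{model:exo}, this is the regret against the best arm offered so far. We write $\Ex_n^*$ for its infimum over all policies, including those that know $n$, $\alpha$, $\nu_1$ and $\nu_2$.

\section{Policies based on deferred testing}
\label{sec:policies}

\subsection{Auditing a single arm}

An \emph{audit} compares one arm with fresh draws from the reservoir, and exploits the arm for as long as it stays ahead. Its input is the law of a positive integer $G$ with $\E G^2<\infty$. One may think of $1/G$ as a guess at the gap.

\begin{algorithm}[H]
\caption{\texttt{AUDIT}$(k)$}
\begin{algorithmic}[1]
\State Draw a fresh copy of $G$. Play arm $k$ for $G^2$ rounds, ignoring the rewards.
\For{$i=1,2,\dots$}
\State Play arm $k$ and observe $X_i$. Then query a new arm and observe its reward $Z_i$.
\If{$\sum_{j\le i}(X_j-Z_j)<i/G-G$} end the audit.
\EndIf
\State Play arm $k$ for $\lceil \exp(i/(4G^2))\rceil$ further rounds, ignoring the rewards.
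\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Operating principle.} An audit ends quickly on an inferior arm, and runs forever on an optimal arm with positive probability. Tests of this kind underlie the policies of \cite{kz20,kz22}, and go back to sequential searches such as \cite{ck}. Put
\[
b:=50\,\E G^2,\qquad \eta:=\tfrac12\,\PP\Big(G\ge\frac{2}{(1-c)\Delta}\Big).
\]

\begin{proposition}[Behavior of an audit]\label{prop:audit}
Condition on the history at the start of an audit and on the type of the audited arm.
\begin{enumerate}
\item If the arm is inferior, the expected length of the audit is at most $b$, whatever the types of the arms queried during it.
\item If the arm is optimal, and each arm queried during the audit is optimal with conditional probability at most $c$, then the audit never ends with probability at least $\eta$.
\item In its first $n\ge2$ rounds, the audit makes at most $b\log n$ queries in expectation.
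\end{enumerate}
\end{proposition}

We use two laws for $G$. \emph{Gap-aware} audits take $G\equiv\lceil 2/((1-c)\Delta)\rceil$, so that $\eta=1/2$. \emph{Gap-free} audits take $\PP(G=2^i)=7\cdot8^{-i}$ for $i\ge1$, so that $\E G^2=7$ and $\eta>0$ in every instance.

\subsection{Scheduling the audits}

A \emph{job} is a pair $(k,r)$, standing for the $r$th audit of arm $k$. Jobs with a smaller value of $kr^2$ have higher \emph{priority}, with ties going to the smaller $k$. A \emph{timetable} is an array $s=(s_{k,r})$ of integers with
\[
k\le s_{k,1}\le s_{k,2}\le\dots\le n\qquad(1\le k\le n).
\]
Job $(k,r)$ is \emph{due} in round $t$ if $s_{k,r}<t$, arm $k$ has been acquired, and the job has not been started. Thus $s_{k,r}=n$ means that the job is never run.

\begin{algorithm}[H]
\caption{\texttt{DEFER}$(n,s)$}
\begin{algorithmic}[1]
\While{fewer than $n$ rounds have been played}
\If{some job is due} run \texttt{AUDIT}$(k)$ for the due job $(k,r)$ of highest priority.
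\Else\ query a new arm.
\EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\textbf{Policy dynamics.} The policy collects arms until audits fall due. It discards nothing, because an arm that fails an audit may still be the only optimal one. For $a\in(0,1)$, let $\pi_a$ denote \texttt{DEFER} with gap-free audits and the timetable
\begin{equation}\label{eq:sa}
s_{k,r}=\min\big\{n,\ \lceil r\,n^a k^{1-a}\rceil\big\}.
\end{equation}
The only information about the problem that $\pi_a$ uses is $n$.

\section{Excess regret in the two reservoir models}
\label{sec:results}

\subsection{Exogenous reservoirs}
\label{sec:exo}

We first settle when sub-linear excess regret is possible.

\begin{theorem}[Role of the horizon]\label{thm:horizon}
Under Model~\ref{model:exo}:
\begin{enumerate}
\item Every horizon-free policy $\pi$ has $\liminf_{n}\Ex_n^\pi/n>0$, even if it knows $\alpha$, $\nu_1$ and $\nu_2$.
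\item For every $a\in(0,1)$, we have $\Ex_n^{\pi_a}=o(n)$.
\end{enumerate}
\end{theorem}

In particular, no doubling trick \cite{bk} can remove the dependence on $n$. The obstruction is the following inequality, proved in Appendix~\ref{app:lower}. If $u(t)$ is the probability that $\pi$ replays an arm in round $t$ when all arms are inferior, then
\begin{equation}\label{eq:miss}
\Ex_n^\pi\ge p\Delta\sum_{t=1}^n\alpha(t)(n-t+1)\,u(t).
\end{equation}
A single replay at a fixed time therefore has a linear cost. Both algorithms of \cite{kz22} replay an arm in round $3$.

To state the general result, define for $m\ge1$
\[
B_n(m):=\sum_{k=1}^n\alpha(k)\min(km,n),
\]
and let
\begin{equation}\label{eq:psi}
\Psi_n:=B_n(\Delta^{-2})+\sum_{k=1}^n\sum_{r=1}^\infty\ \min_{s\in\{k,\dots,n\}}\Big[2^{1-r}\alpha(k)\,s+\Delta^{-2}(n-s)\,\alpha(s)\Big].
\end{equation}

\begin{theorem}[Optimal excess regret]\label{thm:general}
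Under Model~\ref{model:exo}, for all $n\ge2$,
\[
\frac{p\,\Delta\Psi_n}{C_1}-\frac1\Delta\ \le\ \Ex_n^*\ \le\ C_2\Big(\Delta\Psi_n+\frac{\log n}{\Delta}\Big),
\]
where $C_1$ depends only on $L$, and $C_2$ only on $c$. The upper bound is attained by \texttt{DEFER} with gap-aware audits.
\end{theorem}

\textbf{Interpretation of $\boldsymbol{\Psi_n}$.} A test takes about $\Delta^{-2}$ rounds, so arm $k$ must wait about $k\Delta^{-2}$ rounds for its turn. This backlog accounts for $B_n$. The double sum is the trade-off from the introduction, made once for each test. The weight $2^{1-r}$ stands for the chance that an optimal arm needs an $r$th test.

\begin{theorem}[Phase transition at the golden ratio]\label{thm:golden}
Under Model~\ref{model:exo} with $\alpha(t)=ct^{-\gamma}$ and $\gamma>1$, let
\[
f_n:=\begin{cases}
\Delta^{3-2\gamma}\;n^{2-\gamma}, & 1<\gamma<\varphi,\\[2pt]
\Delta^{\frac{\gamma-1}{\gamma+1}}\;n^{2-\varphi}\log n, & \gamma=\varphi,\\[2pt]
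\Delta^{\frac{\gamma-1}{\gamma+1}}\;n^{\frac1{\gamma+1}}, & \gamma>\varphi.
\end{cases}
\]
There is a constant $C$, depending only on $c$, $\gamma$ and $L$, such that
\[
\frac1C\le\liminf_{n\to\infty}\frac{\Ex_n^*}{f_n}\le\limsup_{n\to\infty}\frac{\Ex_n^*}{f_n}\le C .
\]
\end{theorem}

\textbf{Remarks.} \textbf{(i) Ordinary regret.} The oracle's regret lies between $p\Delta n$ and $p\Delta n+\Delta\sum_{k\ge1}\alpha(k)\min(k,n)$, and the last term is $\mathcal O(f_n)$. For power laws, the $\Omega(\Delta n)$ bound of \cite{kz22} therefore sharpens to
\[
\inf_\pi\E R_n^\pi=p\Delta n+\Theta(f_n).
\]
\textbf{(ii) Deferral is forced.} For $\gamma>\varphi$, \eqref{eq:miss} shows that every order-optimal policy has $\sum_{j\le t}u(j)\to0$ whenever $t=o(n^{1/(\gamma+1)})$. When all arms are inferior, such a policy must, with probability tending to one, spend polynomially many rounds without replaying any arm.

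The optimal timetable depends on $\gamma$. To describe what is possible without this knowledge, put
\[
e_a(\gamma):=\max\{a,\ 1-a\gamma,\ 2-\gamma\},\qquad 0<a\le 2-\varphi=\frac{1}{\varphi+1}.
\]

\begin{theorem}[Adaptation to the decay rate]\label{thm:adapt}
Consider Model~\ref{model:exo} with $\alpha(t)=ct^{-\gamma}$, and fix $c$, $\nu_1$ and $\nu_2$.
\begin{enumerate}
\item For all $a\in(0,2-\varphi]$ and $\gamma>1$, we have $\Ex_n^{\pi_a}=\mathcal O(n^{e_a(\gamma)})$, with an extra factor of $\log n$ if $2-\gamma=\max\{a,1-a\gamma\}$.
\item For every policy $\pi$ that may depend on $n$, $c$, $\nu_1$ and $\nu_2$, but not on $\gamma$, there is an $a\in(0,2-\varphi]$ such that
\[
\limsup_{n\to\infty}\frac{\log\Ex_n^\pi}{\log n}\ge e_a(\gamma)\qquad\text{for all }\gamma>1 .
\]
\end{enumerate}
\end{theorem}

\textbf{Discussion.} The single policy $\pi_{2-\varphi}$ has the optimal order in $n$ for every $\gamma\in(1,\varphi]$, including the logarithm at $\varphi$, and for every $c$ and $\Delta$. For $\gamma\ge\varphi$, the optimal order is attained by $\pi_{1/(\gamma+1)}$, and $e_a(\gamma)$ equals the optimal exponent $1/(\gamma+1)$ only when $a=1/(\gamma+1)$. Hence no policy has the optimal exponent at two distinct values $\gamma\ge\varphi$. It also follows that none of the curves $e_a$ dominates another, so they form exactly the Pareto frontier.

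\subsection{Endogenous reservoirs}

In Model~\ref{model:endo}, a test forfeits no offer, and only the backlog term of \eqref{eq:psi} survives. Let \texttt{CYCLE} be the policy that, for $j=1,2,\dots$, queries one new arm and then runs the $j$th job in order of priority, now taken over all $k,r\ge1$. The $j$th job has $k\le j$, so its arm is always in hand.

\begin{theorem}[Optimal excess regret]\label{thm:endo}
Under Model~\ref{model:endo}, for all $n\ge2$,
\[
\frac{p\,\Delta B_n(\Delta^{-2})}{C_1}-\frac1\Delta\ \le\ \Ex_n^*\ \le\ C_2\Big(\Delta B_n(\Delta^{-2})+\frac{\log n}{\Delta}\Big),
\]
where $C_1$ depends only on $L$, and $C_2$ only on $c$. The upper bound is attained by \texttt{CYCLE} with gap-aware audits. With gap-free audits, \texttt{CYCLE} is horizon-free and agnostic, and satisfies the same bound with $C_2$ depending on $c$ and $\Delta$.
\end{theorem}

\textbf{Comparison of the two models.} For $\alpha(k)=ck^{-\gamma}$, the endogenous rate is $\Delta^{3-2\gamma}n^{2-\gamma}$ when $1<\gamma<2$, and $\mathcal O(\log n)$ when $\gamma\ge2$. The two models thus agree below the golden ratio, differ by a logarithm at it, and differ polynomially above it. At $\gamma=2$, for example, the orders are $n^{1/3}$ and $\log n$.

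\section{Concluding remarks}
\label{sec:remarks}

Summability rules out complete learning, but one can still compete with the best arm that the reservoir offers. In an exogenous reservoir, the cost of doing so is governed by when arms are tested. Our bounds leave the leading constants open, and they determine the order of $\Ex_n^*$ only when it is at least logarithmic. They also rely on there being two types, so that a decision maker without an optimal arm loses nothing by querying. With a third type, she may have to give up a fairly good arm in order to keep searching, and we expect different rates.

\newpage
\appendix

\section*{Technical appendix: General organization}

\begin{enumerate}
\item Appendix~\ref{app:audit} proves Proposition~\ref{prop:audit}.
\item Appendix~\ref{app:upper} bounds the excess regret of \texttt{DEFER} by the cost of its timetable.
\item Appendix~\ref{app:lower} extracts a timetable from an arbitrary policy.
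\item Appendices~\ref{app:horizon}--\ref{app:endo} prove Theorems~\ref{thm:horizon}--\ref{thm:endo}, in order.
\end{enumerate}

For $m\ge1$ and $\rho\in(0,1)$, the \emph{cost} of a timetable $s$ is
\[
\Gamma_n(s;m,\rho):=B_n(m)+\sum_{k=1}^n\sum_{r\ge1}\rho^{r-1}\alpha(k)s_{k,r}+m\sum_{k=1}^n\sum_{r\ge1}(n-s_{k,r})\alpha(s_{k,r}).
\]
We call the three parts the \emph{backlog}, \emph{delay} and \emph{miss} terms. We write $\PP_0$ for the law under which all arms are inferior, and $\PP_k$ for the law under which arm $k$ is the only optimal arm. For a given policy, these laws do not depend on $\alpha$.

\section{Proof of Proposition~\ref{prop:audit}}
\label{app:audit}

We use Hoeffding's lemma \cite{hoeffding}: if $W$ takes values in an interval of length $2$, then $\E e^{\lambda W}\le e^{\lambda\E W+\lambda^2/2}$ for all real $\lambda$. Condition on $G$, and let $S_i:=\sum_{j\le i}(X_j-Z_j)$.

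\textbf{Part 1.} The increments of $S_i$ have conditional mean at most $0$. Markov's inequality with $\lambda=1/G$ gives
\[
\PP(S_i\ge i/G-G)\le\exp\big(1-i/(2G^2)\big).
\]
Passing the $i$th check adds $\lceil e^{i/(4G^2)}\rceil+2\le4e^{i/(4G^2)}$ rounds to the audit. The expected length is therefore at most
\[
G^2+2+4e\sum_{i\ge1}e^{-i/(4G^2)}\le G^2+2+16e\,G^2\le50\,G^2 .
\]

\textbf{Part 2.} Suppose that $G\ge2/((1-c)\Delta)$. The increments of $S_i$ have conditional mean at least $(1-c)\Delta\ge2/G$, so those of $S_i-i/G$ have conditional mean at least $1/G$. By Hoeffding's lemma, $\exp(-2(S_i-i/G)/G)$ is a non-negative supermartingale started at $1$. The audit ends only if this process exceeds $e^2$. By the maximal inequality, that event has probability at most $e^{-2}<1/2$.

\textbf{Part 3.} The $(i+1)$th query falls within the first $n$ rounds only if $e^{i/(4G^2)}\le n$. There are thus at most $1+4G^2\log n\le50\,G^2\log n$ such queries.

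Averaging over $G$ completes each part. \hfill$\square$

\section{Analysis of \texttt{DEFER}}
\label{app:upper}

\begin{lemma}[From timetables to policies]\label{lem:upper}
Let $m$ be the smallest possible value of $G^2$, and suppose that $\eta>0$. Under Model~\ref{model:exo}, for $n\ge2$, the policy $\pi=\texttt{DEFER}(n,s)$ satisfies
\[
\Ex_n^\pi\le C\Delta\big(\Gamma_n(s;m,1-\eta)+m\log n\big),
\]
where $C$ depends only on $\eta$ and $b/m$.
\end{lemma}

\textit{Proof.} Put $\rho=1-\eta$. For the analysis, let an audit in progress at round $n$ run on past the horizon, and start nothing else after that round. Let $I_k$ count the inferior plays in rounds $k,\dots,n$, and let $A_k$ be the event that round $k$ is a query. By \eqref{eq:excess},
\[
\Ex_n^\pi=\Delta\sum_{k=1}^n\PP(Y=k)\,\E[I_k\mid Y=k],\qquad \PP(Y=k)\le\alpha(k).
\]

\textbf{Step 1: The first optimal arm is missed.} Given $Y=k$, the history up to and including the decision in round $k$ has the same law as under $\PP_0$. Hence $\E[I_k\ind_{A_k^c}\mid Y=k]\le(n-k+1)u(k)$.

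Every replay belongs to an audit. If round $t$ belongs to the audit for job $(k,r)$, then $t>s_{k,r}$, and so $\alpha(t)(n-t+1)\le\alpha(s_{k,r})(n-s_{k,r})$. Proposition~\ref{prop:audit}.1, applied under $\PP_0$, gives
\begin{equation}\label{eq:up1}
\sum_{t=1}^n\alpha(t)(n-t+1)u(t)\le b\sum_{k,r}(n-s_{k,r})\alpha(s_{k,r}).
\end{equation}

\textbf{Step 2: The first optimal arm is acquired.} In this step, all probabilities are conditional on $Y=k$. Any audit of an optimal arm starts after round $k$, and the conditioning does not affect arms with labels above $k$. All parts of Proposition~\ref{prop:audit} therefore apply.

On $A_k$, let $H$ be one plus the number of audits of arm $k$ that end. Then $\PP(A_k,H\ge r)\le\rho^{r-1}$. The jobs of arm $k$ are started in order of $r$, so job $(k,H)$ is either never started or never ends. It follows that $(k,H)$ is due whenever \texttt{DEFER} begins an iteration after round $s_{k,H}$. This has two consequences.

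First, at most $s_{k,H}$ queries are made outside audits. Second, every job $(k',r')$ started after round $s_{k,H}$ has $k'r'^2\le kH^2$, and there are at most $\sum_{r'}kH^2/r'^2\le2kH^2$ such jobs. Since each audit lasts at least $m$ rounds, the number $N$ of audits started satisfies
\[
N\le1+s_{k,H}/m+2kH^2\qquad\text{on }A_k .
\]

Let $\ell_j$ be the length of the $j$th audit if that audit is started and its arm is inferior, and let $\ell_j=0$ otherwise. For $j\le k$, we use $\E\ell_j\le b$. For $j>k$, the audit starts after round $k$, when $A_k$ is already determined, so $\E[\ell_j\ind_{A_k}]\le b\,\PP(A_k,N\ge j)$. Thus
\[
\E\Big[\ind_{A_k}\sum_j\ell_j\Big]\le b\big(k+\E[N\ind_{A_k}]\big).
\]

In an audit of an optimal arm, only the queries can be inferior plays. Each such audit is the last with conditional probability at least $\eta$, so at most $1/\eta$ of them are started in expectation. By Proposition~\ref{prop:audit}.3, they contribute at most $(b/\eta)\log n$ inferior plays in expectation.

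We add the three contributions and use the geometric tail of $H$. Since also $I_k\le n$, we obtain
\begin{equation}\label{eq:up2}
\E[I_k\ind_{A_k}\mid Y=k]\le C\Big(\sum_{r\ge1}\rho^{r-1}s_{k,r}+\min(km,n)+m\log n\Big).
\end{equation}
Multiply \eqref{eq:up2} by $\PP(Y=k)$ and sum over $k$, using $\sum_k\PP(Y=k)\le1$ for the last term. Adding \eqref{eq:up1} proves the lemma. \hfill$\square$

\section{Analysis of an arbitrary policy}
\label{app:lower}

\begin{lemma}[From policies to timetables]\label{lem:lower}
Let $m=4\lceil\Delta^{-2}\rceil$ and $\rho=e^{-16L}/2$. Under Model~\ref{model:exo}, for every $n\ge2$ and every policy $\pi$, there is a timetable $s$ such that, simultaneously for all $\alpha$,
\[
p\,\Delta\,\Gamma_n(s;m,\rho)\le C\big(\Ex_n^\pi+1/\Delta\big),
\]
where $C$ depends only on $L$.
\end{lemma}

\textit{Proof.} Let $J_k$ be the expected number, under $\PP_k$, of rounds among $k,\dots,n$ in which arm $k$ is not played. The events ``arm $k$ is the only optimal arm'' are disjoint, and the $k$th has probability at least $p\alpha(k)$. By \eqref{eq:excess},
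\begin{equation}\label{eq:V}
\Ex_n^\pi\ge p\Delta V,\qquad V:=\sum_{k=1}^n\alpha(k)J_k .
\end{equation}
Let $N_k(t)$ count the plays of arm $k$ up to round $t$. We take the timetable formed by the median times at which $\pi$ completes successive batches of $m$ replays:
\[
s_{k,r}:=\min\big\{t\le n:\ \PP_0(N_k(t)>rm)\ge\tfrac12\big\},\qquad \min\emptyset:=n .
\]
This is a timetable, and it does not depend on $\alpha$. Write $A:=\sum_{k\ge1}\alpha(k)$. We bound each term of its cost by a multiple of $V+mA$.

\textbf{Step 1: The delay term.} We use a standard change of measure; see \cite{gms}. Let $F:=\{N_k(s_{k,r}-1)\le rm\}$, so that $\PP_0(F)>1/2$. Generate each arm's reward sequence in advance. Then $F$ is determined by the policy's seed, the sequences of the other arms, and the first $rm$ rewards of arm $k$. The divergence of the law of these variables under $\PP_0$ from their law under $\PP_k$ is $rm\,\mathrm{KL}(\nu_2\|\nu_1)\le8Lr$. The data-processing inequality gives
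\[
8Lr\ge\PP_0(F)\log\frac1{\PP_k(F)}-\log2,\qquad\text{so}\qquad \PP_k(F)\ge\tfrac14e^{-16Lr}.
\]
On $F$, arm $k$ is not played in at least $s_{k,r}-k-rm$ of the rounds $k,\dots,s_{k,r}-1$. Therefore
\begin{equation}\label{eq:delay}
s_{k,r}\le k+rm+4e^{16Lr}J_k .
\end{equation}
Multiplying by $\rho^{r-1}\alpha(k)$ and summing gives
\begin{equation}\label{eq:lo1}
\sum_{k,r}\rho^{r-1}\alpha(k)s_{k,r}\le2B_n(m)+4mA+8e^{16L}V .
\end{equation}

\textbf{Step 2: The backlog term.} For $t<n$, let $M(t)$ count the jobs with $s_{k,r}\le t$. Let $U(t):=\sum_{j\le t}u(j)$ be the expected number of replays up to round $t$ under $\PP_0$. If $s_{k,r}\le t<n$, then arm $k$ has been replayed at least $rm$ times by round $t$, with $\PP_0$-probability at least $1/2$. Taking the largest such $r$ for each $k$ and summing over $k$ gives
\begin{equation}\label{eq:count}
\tfrac m2\,M(t)\le U(t)\le t\qquad(t<n).
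\end{equation}
Hence the $k$th smallest of $s_{1,1},\dots,s_{n,1}$ is at least $\min(km/2,n)$. Since $\alpha$ is non-increasing, the rearrangement inequality and \eqref{eq:delay} give
\[
\sum_{k=1}^n\alpha(k)\big(\min(km/2,n)-k\big)\le\sum_{k=1}^n\alpha(k)(s_{k,1}-k)\le mA+4e^{16L}V .
\]
As $m\ge4$, all summands on the left are non-negative, and those with $k\le h:=\lfloor n/2\rfloor$ are at least $\alpha(k)\min(km,n)/4$. In $B_n(m)$, the terms with $k\le h$ sum to at least $\alpha(h)h(h+1)/2\ge3n^2\alpha(h)/32$, and the remaining terms sum to at most $n^2\alpha(h)$. The first group therefore makes up at least $1/12$ of $B_n(m)$, and
\begin{equation}\label{eq:lo2}
B_n(m)\le48\big(mA+4e^{16L}V\big).
\end{equation}

\textbf{Step 3: The miss term.} The decision in round $k$ has the same law under $\PP_k$ and $\PP_0$. If it is a replay, arm $k$ is never acquired. Thus $J_k\ge(n-k+1)u(k)$, which together with \eqref{eq:V} proves \eqref{eq:miss}.

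The weights $w(t):=(n-t)\alpha(t)$ are non-increasing on $\{1,\dots,n\}$, and $w(n)=0$. Summation by parts and \eqref{eq:count} give
\begin{equation}\label{eq:lo3}
V\ge\sum_{t=1}^n w(t)u(t)=\sum_{t<n}\big(w(t)-w(t+1)\big)U(t)\ge\frac m2\sum_{k,r}w(s_{k,r}).
\end{equation}

By \eqref{eq:lo1}, \eqref{eq:lo2} and \eqref{eq:lo3}, $\Gamma_n(s;m,\rho)\le C(V+mA)$. To conclude, multiply by $p\Delta$ and use \eqref{eq:V}, $pA\le Ae^{-A}\le1$, and $m\Delta\le8/\Delta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:horizon}}
\label{app:horizon}

\textbf{Part 1.} For a horizon-free policy, $u(t)$ does not depend on $n$. If $u(t)>0$ for some $t$, the claim follows from \eqref{eq:miss}. Otherwise $F:=\{N_1(n)\le1\}$ has $\PP_0(F)=1$. This event depends on arm $1$ only through its first reward, so data processing gives $\PP_1(F)\ge e^{-L\Delta^2}$. Then $J_1\ge e^{-L\Delta^2}(n-1)$, and \eqref{eq:V} applies.

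\textbf{Part 2.} By Lemma~\ref{lem:upper}, it suffices to show that the timetable \eqref{eq:sa} has cost $o(n)$ for fixed $m$ and $\rho$. For each fixed $(k,r)$, both $\min(km,n)/n$ and $s_{k,r}/n$ are at most $1$ and tend to $0$. The backlog and delay terms are therefore $o(n)$ by dominated convergence.

For the miss term, note that $M(t)=0$ for $t<n^a$. For every $t<n$,
\[
M(t)\le\sum_{r\ge1}\Big(\frac{t}{rn^a}\Big)^{1/(1-a)}\le\zeta t,\qquad \zeta:=\sum_{r\ge1}r^{-1/(1-a)}<\infty .
\]
Writing $\alpha(s)=\sum_{t\ge s}(\alpha(t)-\alpha(t+1))$, we get
\[
\sum_{(k,r):\,s_{k,r}<n}\alpha(s_{k,r})\le\zeta\sum_{t\ge n^a}t\big(\alpha(t)-\alpha(t+1)\big).
\]
The right side tends to $0$, because $\sum_{t\ge1}t(\alpha(t)-\alpha(t+1))=\sum_t\alpha(t)<\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:general}}

\textbf{Upper bound.} Let $s_{k,r}$ be the largest minimizer in \eqref{eq:psi}. The coefficient $2^{1-r}\alpha(k)$ of $s$ decreases with $r$, so $s_{k,r}$ is non-decreasing in $r$. These minimizers thus form a timetable, and
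\[
\Psi_n=\min_s\Gamma_n(s;\Delta^{-2},1/2).
\]
Gap-aware audits have $\eta=1/2$, $b/m=50$ and $m\le9(1-c)^{-2}\Delta^{-2}$. Multiplying $m$ by a factor $\lambda\ge1$ multiplies $\Gamma_n$ by at most $\lambda$. The bound now follows from Lemma~\ref{lem:upper}.

\textbf{Lower bound.} Given $\pi$, take $s$, $m$ and $\rho$ from Lemma~\ref{lem:lower}. Let $j$ be the least integer with $2^{-j}\le\rho$, and put $s'_{k,r}:=s_{k,\lceil r/j\rceil}$. Each entry $s_{k,i}$ occurs $j$ times in $s'$, each time with weight $2^{1-r}\le\rho^{i-1}$. Hence
\[
\Psi_n\le\Gamma_n(s';m,1/2)\le j\,\Gamma_n(s;m,\rho),
\]
and Lemma~\ref{lem:lower} finishes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:golden}}

Put $m=\Delta^{-2}$ and $\beta=\gamma^2/(\gamma+1)$, and write $\Psi_n=B_n(m)+T_n$. Note that $\beta-1$ has the sign of $\gamma-\varphi$, and that
\begin{equation}\label{eq:id}
\frac1{\gamma+1}+1-\beta=2-\gamma .
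\end{equation}
Below, $n$ is large for the given $\Delta$, and implied constants depend only on $c$ and $\gamma$. Splitting $B_n(m)$ at $k=n/m$ shows that $B_n(m)\asymp m^{\gamma-1}n^{2-\gamma}$ for $\gamma<2$, and that $B_n(m)=\mathcal O(m\log n)$ for $\gamma\ge2$.

To estimate $T_n$, fix $(k,r)$ and set
\[
x:=2^{1-r}ck^{-\gamma},\qquad y:=\big(mn\,2^{r-1}k^\gamma\big)^{1/(\gamma+1)}\ge k .
\]
Then
\[
xy=mnc\,y^{-\gamma}=c\,(mn)^{1/(\gamma+1)}\,2^{-(r-1)\gamma/(\gamma+1)}\,k^{-\beta}.
\]
The choice $s=\min(n,\lceil y\rceil)$ shows that the minimum in \eqref{eq:psi} is at most $3xy$. We use this for $k\le n/m$, and take $s=n$ for larger $k$. Conversely, if $y\le n/2$, the minimum is at least $xy/2$: the first summand is that large when $s\ge y$, and the second when $s<y$. For $r=1$, the condition $y\le n/2$ reads $k\le k_0:=n(2^{\gamma+1}m)^{-1/\gamma}$. Since $3\sum_{r\ge1}2^{-(r-1)/2}<11$, we conclude that
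\begin{equation}\label{eq:T}
\frac c2(mn)^{\frac1{\gamma+1}}\sum_{k\le k_0}k^{-\beta}\ \le\ T_n\ \le\ 11c\,(mn)^{\frac1{\gamma+1}}\sum_{k\le n/m}k^{-\beta}+2B_n(m).
\end{equation}

If $\gamma<\varphi$, the first term on the right has order $m^{\gamma(\gamma-1)/(\gamma+1)}n^{2-\gamma}$ by \eqref{eq:id}, which is at most $m^{\gamma-1}n^{2-\gamma}$. Thus $\Psi_n\asymp m^{\gamma-1}n^{2-\gamma}$.

If $\gamma=\varphi$, both sums in \eqref{eq:T} are asymptotic to $\log n$, and $B_n(m)$ has lower order. Thus $\Psi_n\asymp(mn)^{1/(\gamma+1)}\log n$.

If $\gamma>\varphi$, both sums converge, and $B_n(m)$ has lower order because $2-\gamma<1/(\gamma+1)$ by \eqref{eq:id}. Thus $\Psi_n\asymp(mn)^{1/(\gamma+1)}$.

In each case $\Delta\Psi_n\asymp f_n$, and the additive terms in Theorem~\ref{thm:general} are $o(f_n)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:adapt}}

\textbf{Part 1.} Apply Lemma~\ref{lem:upper} to the timetable \eqref{eq:sa}. We have $k\le s_{k,r}\le2rn^ak^{1-a}$, and $s_{k,r}\ge rn^ak^{1-a}$ whenever $s_{k,r}<n$. The series $\sum_r r\rho^{r-1}$ and $\sum_r r^{-\gamma}$ converge, so
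\[
\Ex_n^{\pi_a}=\mathcal O\Big(n^a\sum_{k\le n}k^{1-a-\gamma}+n^{1-a\gamma}\sum_{k\le n}k^{-(1-a)\gamma}+\log n\Big).
\]
The first term has order $n^{\max\{a,\,2-\gamma\}}$, and the second has order $n^{\max\{1-a\gamma,\,2-\gamma\}}$. Each gains a factor of $\log n$ exactly when the two entries of its maximum coincide. That factor affects the overall bound only if $2-\gamma=\max\{a,1-a\gamma\}$.

\textbf{Part 2.} For each $n$, let $\tau_n\in\{1,\dots,n\}$ be the entry $s_{1,1}$ of the timetable from Lemma~\ref{lem:lower}. It is the same for every $\gamma$. Keeping only the job $(1,1)$ in the cost gives, for some $\kappa>0$ independent of $n$,
\[
\Ex_n^\pi+1/\Delta\ge\kappa\big(\tau_n+(n-\tau_n)\tau_n^{-\gamma}\big)\ge\kappa\max\{\tau_n,\ n\tau_n^{-\gamma}\}.
\]
Let $a'\in[0,1]$ be a limit point of $\log\tau_n/\log n$. Since $\max\{a',1-a'\gamma\}>0$, the term $1/\Delta$ is negligible. Combining this with Theorem~\ref{thm:golden}, we get, for all $\gamma>1$,
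\[
\limsup_{n\to\infty}\frac{\log\Ex_n^\pi}{\log n}\ge\max\{a',\ 1-a'\gamma,\ 2-\gamma\}.
\]
If $a'\in(0,2-\varphi]$, take $a=a'$. Otherwise $a'=0$ or $a'>2-\varphi$, and the right side is at least $\max\{2-\varphi,2-\gamma\}$. This equals $e_{2-\varphi}(\gamma)$, because the three lines defining $e_{2-\varphi}$ meet at $\gamma=\varphi$ and the middle one has the intermediate slope. So we may take $a=2-\varphi$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:endo}}
\label{app:endo}

\textbf{Lower bound.} In the proof of Lemma~\ref{lem:lower}, only Step 3 uses the fact that a replay forfeits an arm. Inequality \eqref{eq:V} and Steps 1 and 2 hold verbatim under Model~\ref{model:endo}. Multiplying \eqref{eq:lo2} by $p\Delta$, and using $pA\le1$ and $\Delta^{-2}\le m\le8\Delta^{-2}$, gives the claim.

\textbf{Upper bound.} As in Appendix~\ref{app:upper}, let an audit in progress at round $n$ run on, and condition on $Y=k$. An optimal arm can be audited only after arm $k$ has been queried, so Proposition~\ref{prop:audit} applies. Let $H$ be one plus the number of audits of arm $k$ that end, so that $\PP(H\ge r)\le(1-\eta)^{r-1}$.

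\texttt{CYCLE} never gets past job $(k,H)$, so it starts at most $2kH^2$ cycles. Each cycle contains one query outside its audit. Each audit of an inferior arm has conditional expected length at most $b$. Audits of optimal arms contribute at most $(b/\eta)\log n$ inferior plays in expectation, as before. Given $Y=k$, the expected number of inferior plays up to round $n$ is therefore at most
\[
\min\big\{n,\ 2(1+b)\,k\,\E H^2\big\}+(b/\eta)\log n .
\]
Multiplying by $\Delta\PP(Y=k)$ and summing over $k\le n$ gives
\[
\Ex_n^\pi\le C\Delta\big(B_n(b)+b\log n\big),
\]
where $C$ depends only on $\eta$. Gap-aware audits have $\eta=1/2$ and $b\le450(1-c)^{-2}\Delta^{-2}$. Gap-free audits have $b=350$, and $\eta>0$ depends only on $c$ and $\Delta$. Both claims follow. \hfill$\square$

\end{document}
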